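\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm,paralist}
\usepackage[round]{natbib}

\def \R {\mathbb{R}}
\def \E {\mathrm{E}}
\def \x {\mathbf{x}}
\def \y {\mathbf{y}}
\def \z {\mathbf{z}}
\def \w {\mathbf{w}}
\def \p {\mathbf{p}}
\def \q {\mathbf{q}}
\def \vv {\mathbf{v}}
\def \hh {\mathbf{h}}
\def \Gh {\widehat{G}}
\def \Mh {\widehat{M}_*}
\def \al {{\bm \alpha}}
\def \as {{\bm \alpha}_*}
\def \ah {\widehat{\bm \alpha}_*}
\def \at {\widetilde{\bm \alpha}}
\def \e {\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\title{Towards an Elementary Analysis of Dual Random Projection\\ for Distance Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we revisit the recovery guarantees of Qian, Jin, Zhang and Zhu for distance metric learning by dual random projection. Their low rank theorem is proved by lifting the data with Kronecker products and quoting a matrix concentration inequality. We prove it, with the same constants and for every convex loss, from the moment generating function of a single $\chi^2$ variable. The key idea is to test the projection along one random direction. The proof uses no matrix concentration inequality, net, or entropy inequality, and it also lowers the number of projections for rank $r$ from $O(r\log r)$ to $O(r)$. Drawing the test directions from the data gives their guarantee for full rank data, with a number of projections independent of the number of triplets. For inexact solvers, we show that a maximum in the original statement of this second guarantee is incorrect, and we prove the bound with a sum in its place.
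\end{abstract}

\section{Introduction}

Distance metric learning (DML) fits a $d\times d$ matrix to similarity constraints, which is expensive when the dimension $d$ is large. \citet{Qian15} reduce the cost by {\it dual random projection}: the dual problem is solved on randomly projected data, and its solution is combined with the original data to form the metric. Their first main theorem states that, for data of rank $r$ and any convex loss, $O(\e^{-2}r\log r)$ projections recover the optimal metric with relative error $O(\e)$. Their second bounds the error of the dual variables for smooth losses and data of any rank.

The difficulty in both theorems is that the error depends on the projection, so one has to control the distortion in many directions at once. For the first theorem, the original analysis leaves this step to a quoted bound on the spectrum of a Wishart matrix. For the second, it bounds every entry of a Gram matrix and then quotes an inequality for Hadamard products.

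In this paper, we replace both arguments by a {\it random test direction}. Along any direction independent of the projection, the distortion has a known $\chi^2$ distribution. It remains to choose the direction well:
\begin{compactitem}
\item For low rank data, we draw it uniformly from the data subspace. With probability at least $2\cdot 4^{-r}$, it detects $7/9$ of the worst distortion. The exponential tail of $\chi^2$ pays for this probability.
\item For general data, we draw two directions from the training triplets. The error of the Gram matrix is bounded by an average over this pair.
\end{compactitem}
The optimization part of each proof is one use of the monotonicity of subgradients. Apart from textbook convex analysis, everything we need is proved here.

We note that the algorithm and the two guarantees are due to \citet{Qian15}. Our contribution is the proof, the two logarithmic savings that come with it, and a correction to the second guarantee.

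Section~\ref{sec:related} compares our argument with earlier ones. Section~\ref{sec:method} recalls the method and states the theorems, and Section~\ref{sec:conclusion} concludes. The two appendices contain the complete proofs.

\section{Related Work}
\label{sec:related}

Dual random projection was introduced for linear classification by \citet{Zhang13}, whose analysis is the model for that of \citet{Qian15}. \citet{Wang16} identified it with the Hessian sketch of \citet{Pilanci16} applied to the dual problem, and \citet{Lacotte20} analyzed related subspace methods through Fenchel duality. Comparing the optimality conditions of the original and the sketched problem is standard in this literature, and we claim no novelty for that step. We only write it in a form that needs no Kronecker products.

Several approaches are available for the probabilistic step, which is to bound the spectral norm of $RR^\top-I$ for a Gaussian matrix $R$ with $r$ rows. The bound that \citet{Qian15} quote from \citet{Zhang13} follows from the Wishart inequality of \citet{Zhu12}. That inequality combines the matrix Bernstein inequality \citep{Tropp12} with estimates of all matrix moments by Isserlis' formula. A second approach uses Gordon's comparison theorem and Gaussian concentration \citep{Davidson01}. The usual elementary approach constructs a net of $9^r$ points, passes from the net to the sphere at the cost of a factor $2$, and takes a union bound \citep[Chapter~4]{Vershynin18}. Our Lemma~\ref{lem:test} replaces these three steps by one volume ratio. It loses only a factor $9/7$, which lets us keep the constant of the original theorem.

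The closest argument we know is that of \citet[Proposition~2]{Zhivotovskiy21}, who also places a small ball inside a large one. He uses products of such balls as posterior and prior in the PAC-Bayesian variational inequality. We use the same volume ratio, but with a single test vector and Fubini's theorem in place of that inequality. Detecting an extreme eigenvalue with a random vector is an old idea \citep{Dixon83}, and \citet{Sankar06} used it to bound the inverse of a Gaussian matrix. See also \citet{Barvinok02} for estimating maxima on the sphere by averages. Finally, our proof for full rank data adapts an idea of \citet{Kane14}, who combined polarization with averaging to avoid a union bound in approximate matrix multiplication.

\section{Recovering the Metric by Dual Random Projection}
\label{sec:method}

We follow the notation of \citet{Qian15}. For triplets $(\x_i^t,\x_j^t,\x_k^t)$, $t=1,\ldots,N$, of points in $\R^d$, let
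\[
A_t=(\x_i^t-\x_k^t)(\x_i^t-\x_k^t)^\top-(\x_i^t-\x_j^t)(\x_i^t-\x_j^t)^\top .
\]
Given $\lambda>0$ and a convex loss $\ell:\R\to\R$, let $M_*$ be the symmetric matrix minimizing
\[
\frac{\lambda}{2}\|M\|_F^2+\frac1N\sum_{t=1}^N\ell(\langle M,A_t\rangle).
\]
Write $\ell_*$ for the convex conjugate of $\ell$. It equals $+\infty$ outside its domain, which for the hinge loss is $[-1,0]$. With $G_{a,b}=\langle A_a,A_b\rangle$, the dual problem is
\begin{equation}
\max_{\al\in\R^N}\ -\sum_{t=1}^N\ell_*(\alpha_t)-\frac{1}{2\lambda N}\al^\top G\al . \label{eqn:dual}
\end{equation}
By Fenchel duality it has a maximizer $\as$, and
\[
M_*=M(\as),\qquad\mbox{where}\quad M(\al)=-\frac{1}{\lambda N}\sum_{t=1}^N\alpha_tA_t .
\]

\subsection{The Projected Problem}

Let $R\in\R^{d\times m}$ have independent $\mathcal{N}(0,1/m)$ entries, and set
\[
W=RR^\top,\qquad \Delta=W-I,\qquad \Gh_{a,b}=\langle R^\top A_aR,R^\top A_bR\rangle=\langle A_a,WA_bW\rangle .
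\]
The method takes any maximizer $\ah$ of
\begin{equation}
\max_{\al\in\R^N}\ -\sum_{t=1}^N\ell_*(\alpha_t)-\frac{1}{2\lambda N}\al^\top\Gh\al , \label{eqn:dual2}
\end{equation}
forms $\Mh=M(\ah)$, and returns its projection $\Pi_{PSD}(\Mh)$ onto the positive semi-definite cone.

One inequality links the two problems. By optimality, $-G\as/(\lambda N)$ and $-\Gh\ah/(\lambda N)$ are subgradients of $\sum_t\ell_*(\alpha_t)$ at $\as$ and $\ah$, respectively. If $\ell_*$ is $\mu$-strongly convex, monotonicity of subgradients gives
\begin{equation}
(\ah-\as)^\top(G\as-\Gh\ah)\ \geq\ \lambda N\mu\,\|\ah-\as\|_2^2 . \label{eqn:mono}
\end{equation}
We may always take $\mu=0$, and we may take $\mu=1/\gamma$ when $\ell$ is $\gamma$-smooth (i.e., $\ell'$ is $\gamma$-Lipschitz).

\subsection{Main Theoretical Results}

Throughout, $0<\delta<1$. We begin with low rank data, where the loss need not be smooth.

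\begin{thm}\label{thm:low}
Suppose the data lie in a subspace of dimension $r\geq1$, and let $0<\e\leq1/6$. With probability at least $1-\delta$,
\[
\|\Pi_{PSD}(M_*)-\Pi_{PSD}(\Mh)\|_F\ \leq\ \|M_*-\Mh\|_F\ \leq\ \frac{3\e}{1-3\e}\|M_*\|_F ,
\]
provided that either
\[
\mbox{\rm (a)}\quad m\geq\frac{3(r+1)}{\e^2}\ln\frac{2r}{\delta}
\qquad\mbox{or}\qquad
\mbox{\rm (b)}\quad m\geq\frac{9}{2\e^2}\left(r\ln4+\ln\frac1\delta\right).
\]
\end{thm}

Appendix~\ref{app:low} gives the proof. Case (a) is Theorem~1 of \citet{Qian15} with its constant $c=1/3$. Case (b) comes from the same estimate and shows that the factor $\log r$ is unnecessary.

Next we drop the rank assumption. Define
\[
\kappa=\max\left(\sum_{t=1}^N\|\x_i^t-\x_k^t\|_2^4,\ \sum_{t=1}^N\|\x_i^t-\x_j^t\|_2^4\right).
\]
This equals the $\kappa$ of \citet{Qian15}, which is defined as the largest spectral norm of four matrices. Indeed, with $a_t=\|\x_i^t-\x_k^t\|_2^2$ and $b_t=\|\x_i^t-\x_j^t\|_2^2$, those matrices are $\mathbf{a}\mathbf{a}^\top$, $\mathbf{b}\mathbf{b}^\top$, $\mathbf{a}\mathbf{b}^\top$ and $\mathbf{b}\mathbf{a}^\top$.

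\begin{thm}\label{thm:full}
Suppose $\ell$ is $\gamma$-smooth, $0<\e\leq1/2$, and $m\geq 8\e^{-2}\ln(6/\delta)$. With probability at least $1-\delta$, every $\at$ whose objective value in (\ref{eqn:dual2}) is within $\eta\geq0$ of the maximum satisfies
\[
\|\as-\at\|_2\ \leq\ \frac{8\e\gamma\kappa}{\lambda N}\|\as\|_2+\sqrt{2\gamma\eta}.
\]
\end{thm}

Appendix~\ref{app:full} gives the proof. Theorem~2 of \citet{Qian15} requires $m\geq8\e^{-2}\ln(8N/\delta)$, and its proof assumes $\e\leq1/2$ and $\lambda=1/N$. For $\eta=0$, we therefore obtain the same bound with fewer projections. For $\eta>0$, the original statement has the maximum of the two terms where we have their sum. We do not prove that version, because it is false.

To see this, take $d=1$, $N=2$, $\lambda=1/2$, and two copies of the triplet $(0,3/4,5/4)$, so that $A_1=A_2=1$. Use the smoothed hinge loss with $\ell_*(\alpha)=\alpha+\alpha^2/2$ on $[-1,0]$, for which $\gamma=1$. Here $W$ is a scalar, and
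\[
\as=-\frac13(1,1)^\top,\qquad \ah=-\frac{1}{1+2W^2}(1,1)^\top .
\]
With probability tending to one as $m\to\infty$, the point $\at=\ah+\frac14(1,-1)^\top$ lies in $[-1,0]^2$, and then its suboptimality is $\eta=1/16$. By orthogonality,
\[
\|\at-\as\|_2^2=2\gamma\eta+\|\ah-\as\|_2^2>2\gamma\eta\qquad\mbox{almost surely.}
\]
For a sufficiently small fixed $\e$, however, the maximum of the two terms is $\sqrt{2\gamma\eta}$. Replacing the maximum by the sum costs at most a factor $2$, so the interpretation of the original theorem is unaffected.

\section{Conclusion}
\label{sec:conclusion}

We have derived the recovery guarantees of dual random projection for DML from the monotonicity of subgradients and one scalar $\chi^2$ estimate. Random test directions replace the matrix inequalities of the original analysis, and they remove the factors $\log r$ and $\log N$ from the number of projections. A natural next step is to look for a distribution of test directions, adapted to the spectrum of the data, that treats approximately low rank data equally simply.

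\appendix

\section{Proof of Theorem~\ref{thm:low}}
\label{app:low}

The first inequality of the theorem holds because projection onto a closed convex set is nonexpansive. For the second, we may assume $d=r$. Indeed, let the columns of $U\in\R^{d\times r}$ be an orthonormal basis of the data subspace, and replace each point $\x$ by $U^\top\x$ and $R$ by $U^\top R$. This preserves $G$, $\Gh$ and $\|M(\al)\|_F$ for every $\al$, and $U^\top R$ again has independent $\mathcal{N}(0,1/m)$ entries.

For a fixed unit vector $\x$, the distortion $\x^\top\Delta\x=\|R^\top\x\|_2^2-1$ is distributed as $\xi=\chi_m^2/m-1$. We first record the classical Chernoff bound for $\xi$. Let $\psi(u)=\frac12\big(u-\ln(1+u)\big)$.

\begin{lem}\label{lem:chi}
For $u>0$ and $\tau=mu/(2+2u)$,
\[
\Pr(|\xi|>u)\ \leq\ \frac{\E\cosh(\tau\xi)}{\cosh(\tau u)}\ \leq\ 2e^{-m\psi(u)} .
\]
\end{lem}

\begin{proof}
The first inequality is Markov's. With $s=2\tau/m=u/(1+u)$, we have
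\[
\E e^{\pm\tau\xi}=e^{\mp\tau}(1\mp s)^{-m/2}=\exp\Big(\frac m2\sum_{k\geq2}\frac{(\pm s)^k}{k}\Big).
\]
The upper sign gives the larger value, so $\E\cosh(\tau\xi)\leq e^{-\tau}(1+u)^{m/2}$. Now divide by $\cosh(\tau u)\geq e^{\tau u}/2$ and use $\tau(1+u)=mu/2$.
\end{proof}

The next lemma passes from one direction to all directions.

\begin{lem}\label{lem:test}
If $d=r$, then for every $u>0$,
\[
\Pr\left(\|\Delta\|_2>\tfrac97u\right)\ \leq\ \tfrac12\,4^r\,\Pr(|\xi|>u).
\]
\end{lem}

\begin{proof}
Independently of $R$, draw $\z$ uniformly from the ball of radius $4$ about the origin, and let $\x=\z/\|\z\|_2$. Conditioning on $\z$ shows that $\x^\top\Delta\x$ is distributed as $\xi$.

Now condition on $R$ instead, and let $\vv$ be a unit eigenvector of $\Delta$ whose eigenvalue has modulus $\|\Delta\|_2$. With probability $2\cdot4^{-r}$, the point $\z$ falls in one of the two unit balls centered at $\pm3\vv$. The line spanned by $\x$ then passes within distance $1$ of $3\vv$, so the angle $\phi$ between $\x$ and $\vv$ has $\sin\phi\leq1/3$. Since $\Delta$ maps $\vv^\perp$ into itself,
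\[
|\x^\top\Delta\x|\ \geq\ (\cos^2\phi-\sin^2\phi)\|\Delta\|_2\ \geq\ \tfrac79\|\Delta\|_2 .
\]
Hence $\Pr(|\xi|>u)\geq2\cdot4^{-r}\Pr(\|\Delta\|_2>\frac97u)$.
\end{proof}

We can now prove the theorem. Let $D=\Mh-M_*$. Dividing (\ref{eqn:mono}), with $\mu=0$, by $(\lambda N)^2$ gives $\langle D,M_*-W\Mh W\rangle\geq0$. Equivalently, $\|D\|_F^2\leq\langle D,\Mh-W\Mh W\rangle$. By the Cauchy--Schwarz inequality,
\[
\|D\|_F\ \leq\ \|\Delta\Mh+\Mh\Delta+\Delta\Mh\Delta\|_F\ \leq\ \left(2\|\Delta\|_2+\|\Delta\|_2^2\right)\|\Mh\|_F .
\]
Suppose $\|\Delta\|_2\leq\frac97\e$. As $\e\leq1/6$, the factor in parentheses is at most $3\e$. Thus $\|D\|_F\leq3\e(\|M_*\|_F+\|D\|_F)$, which rearranges to the claimed bound.

It remains to check the probability. We have $\psi(\e)\geq\e^2/4-\e^3/6\geq2\e^2/9$, so the two lemmas give
\[
\Pr\left(\|\Delta\|_2>\tfrac97\e\right)\ \leq\ 4^re^{-2m\e^2/9}.
\]
Under (b), this is at most $\delta$. Under (a), it is at most $4^r(\delta/(2r))^{2(r+1)/3}$, which is at most $\delta$ whenever $8^r\leq(2r)^{r+1}$. That holds for $r=2$ (as $64\leq64$), for $r=3$ (as $512\leq1296$), and for all $r\geq4$ (as $8\leq2r$). For $r=1$, the matrix $\Delta$ is a scalar distributed as $\xi$, and Lemma~\ref{lem:chi} alone bounds the probability by $2(\delta/2)^{4/3}\leq\delta$. \qed

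\section{Proof of Theorem~\ref{thm:full}}
\label{app:full}

The analysis rests on an averaged form of Lemma~\ref{lem:chi}.

\begin{lem}\label{lem:avg}
Let $(\x,\y)$ be a random pair of unit vectors independent of $R$, and let $\E'$ denote expectation over this pair only. Put $Z=\x^\top\Delta\y$ and $Y=(\E'Z^4)^{1/4}$. Then $\Pr(Y>u)\leq6e^{-m\psi(u)}$ for every $u>0$.
\end{lem}

\begin{proof}
Take $\tau$ as in Lemma~\ref{lem:chi}. For fixed $\x,\y$, let $\p=(\x+\y)/2$ and $\q=(\x-\y)/2$. Then $Z=\p^\top\Delta\p-\q^\top\Delta\q$ and $\|\p\|_2^2+\|\q\|_2^2=1$. So $Z$ is a convex combination of a copy of $\xi$ and a copy of $-\xi$. Since $\cosh$ is even and convex, $\E\cosh(\tau Z)\leq\E\cosh(\tau\xi)$.

The function $F(z)=\cosh z+\cos z=2\sum_{k\geq0}z^{4k}/(4k)!$ is convex as a function of $z^4$. By Jensen's inequality,
\[
\cosh(\tau Y)\ \leq\ F(\tau Y)+1\ \leq\ \E'F(\tau Z)+1\ \leq\ 3\,\E'\cosh(\tau Z).
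\]
Therefore $\E\cosh(\tau Y)\leq3\,\E\cosh(\tau\xi)$. Markov's inequality and Lemma~\ref{lem:chi} finish the proof.
\end{proof}

We first bound $\|\Gh-G\|_2$. Let $\w_t=\x_i^t-\x_k^t$ and $\w_{N+t}=\x_i^t-\x_j^t$ for $t=1,\ldots,N$, and let $S=\sum_{a=1}^{2N}\|\w_a\|_2^4\leq2\kappa$. We may assume $S>0$, since otherwise $\Gh=G=0$. Expanding the definition of $A_t$ gives $\Gh-G=JBJ^\top$, where $J=[I_N,\,-I_N]$ and
\[
B_{a,b}=(\w_a^\top W\w_b)^2-(\w_a^\top\w_b)^2 .
\]
Draw $\x$ and $\y$ independently, each equal to $\w_a/\|\w_a\|_2$ with probability $\|\w_a\|_2^4/S$. With $Z$ and $Y$ as in Lemma~\ref{lem:avg}, the triangle inequality in $L^2$ gives
\[
\|B\|_F=S\left(\E'\big[2(\x^\top\y)Z+Z^2\big]^2\right)^{1/2}\ \leq\ S\,(2Y+Y^2).
\]
Since $\|J\|_2^2=2$, we obtain $\|\Gh-G\|_2\leq4\kappa(2Y+Y^2)$.

The ratio $\psi(u)/u^2=\frac12\int_0^1\frac{s}{1+us}\,ds$ decreases in $u$, and at $u=2/5$ it equals $0.198\ldots>25/128$. Hence $\psi(4\e/5)\geq\e^2/8$ for $\e\leq1/2$. By Lemma~\ref{lem:avg}, with probability at least $1-\delta$ we have $Y\leq4\e/5$. In that case $2Y+Y^2\leq2\e$, and so
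\begin{equation}
\|\Gh-G\|_2\leq8\e\kappa . \label{eqn:gram}
\end{equation}

Finally, let $\hh=\ah-\as$. Using (\ref{eqn:mono}) with $\mu=1/\gamma$, and the fact that $\Gh$ is positive semi-definite,
\[
\frac{\lambda N}{\gamma}\|\hh\|_2^2\ \leq\ \hh^\top(G-\Gh)\as-\hh^\top\Gh\hh\ \leq\ \|\hh\|_2\,\|\Gh-G\|_2\,\|\as\|_2 .
\]
With (\ref{eqn:gram}), this gives $\|\hh\|_2\leq8\e\gamma\kappa\|\as\|_2/(\lambda N)$. The objective in (\ref{eqn:dual2}) is $(1/\gamma)$-strongly concave and is maximized at $\ah$, so $\|\at-\ah\|_2^2\leq2\gamma\eta$. The triangle inequality completes the proof. \qed

\end{document}
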